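# Nearly Sparse and Nearly Low-Rank: The Price of Making Both Structures Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothing method for sparse and low-rank multi-task learning yields two nearby matrices, one with $q$ nonzero entries and one of rank $r$. Neither need have both structures. We ask whether such a pair can be replaced by a single matrix that has both, at an error comparable to the distance between the two. For every integer $k\ge1$, we give a polynomial-time rounding with rank at most $kr$ and at most $2r^{1-1/k}q^{1+1/k}$ nonzeros, with no increase in error. For each fixed $k$ and $\epsilon>0$, this count is optimal up to a constant factor for all $q\ge r^{1+\epsilon}$. For $q\ge r(8r)^k$, it remains optimal even if the error may grow by an arbitrary factor. At rank $r\lceil\log q\rceil$, the count falls to $4rq$, and the exponent of $r$ in this count cannot be lowered. Our lower bounds use both the rigidity of generic matrices and the non-rigidity of the Walsh–Hadamard matrix.

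## 1 Introduction

In multi-task learning (MTL), a low-rank parameter matrix means that a few factors explain all the tasks. A sparse one means that each task uses few features. Mei, Cao and Sun [13] seek both properties by penalizing one matrix with the $\ell_1$-norm and the trace norm, a penalty also studied in [15]. They replace the trace norm by its Moreau envelope and run an accelerated proximal method.

Their output $W$ comes from entrywise soft-thresholding, so it has exact zeros. Its small singular values, however, need not vanish. They vanish in a second matrix $M^*(W)$, the minimizer in the Moreau envelope, and that matrix need not have any zeros. This suggests a question:

*If a sparse matrix and a low-rank matrix are close to each other, is there a comparably close matrix that is both sparse and low-rank?*

Two answers are immediate for a pair with $q$ nonzeros and rank $r$:

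- We can keep the sparse matrix. This gives $q$ nonzeros, but the rank is uncontrolled.
- We can restrict the low-rank matrix to the rows and columns used by the sparse one. This gives rank $r$, but up to $q^2$ nonzeros.

One might hope for rank $O(r)$ together with $O(q)$ nonzeros. We show that this is impossible, and we determine what is possible. Our contributions are:

- A rounding algorithm with rank $kr$ and $O(r^{1-1/k}q^{1+1/k})$ nonzeros. It needs no incoherence or conditioning assumption, and its bounds do not depend on the size of the matrix.
- Lower bounds that match in both $r$ and $q$ for every fixed $k$. The optimal exponent of $q$ drops exactly when the rank budget reaches a multiple of $r$.
- Lower bounds for large rank budgets. In particular, rank $\mathrm{poly}(r,\log q)$ is not enough to retain $O(q)$ nonzeros.

## 2 Notations and Preliminaries

All matrices are real, and logarithms have base 2. We write $\|A\|_0$ for the number of nonzero entries, and $\|A\|_1$, $\|A\|_\infty$ for the entrywise norms. The spectral, Frobenius and trace norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. With $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, we have
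$$\langle A,B\rangle\le \sqrt{\mathrm{rank}(A)}\,\|A\|_F\|B\|_2,\qquad \langle A,B\rangle\le\sqrt{\|A\|_0}\,\|A\|_F\|B\|_\infty. \tag{1}$$

The rows of $W\in\mathbb R^{p\times T}$ index features and its columns index tasks. For a smooth convex loss $\mathcal L$, the objective of [13] is
$$F(W)=\mathcal L(W)+\lambda_1\|W\|_1+\lambda_2\|W\|_*.$$
The smoothed objective $F_\mu$ replaces the last term by
$$\Omega_\mu(W)=\min_M\ \tfrac1{2\mu}\|W-M\|_F^2+\lambda_2\|M\|_*.$$
The minimizer $M^*(W)$ soft-thresholds the singular values of $W$ at $\mu\lambda_2$, and $\nabla\Omega_\mu(W)=(W-M^*(W))/\mu$.

## 3 Problem Formulation

Let $r,q$ be positive integers, $R\ge r$ and $C\ge1$. Define $Q_C(r,q,R)$ as the least $Q$ with the following property. For all matrices $S,L$ of any common size with $\|S\|_0\le q$ and $\mathrm{rank}(L)\le r$, there is an $X$ with
$$\mathrm{rank}(X)\le R,\qquad \|X\|_0\le Q,\qquad \|X-L\|_F\le C\|S-L\|_F. \tag{2}$$
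For an integer $k\ge1$, put
$$\Phi_k=r^{1-1/k}q^{1+1/k}=rq\,(q/r)^{1/k}.$$
Our first result needs only $C=1$.

**Theorem 1.** *Let $\|S\|_0\le q$ and $\mathrm{rank}(L)\le r$. For every integer $k\geq 1$, Algorithm 1 sets some entries of $L$ to zero and returns a matrix $X$ with*
$$\mathrm{rank}(X)\le kr,\qquad \|X\|_0\le 2\Phi_k,\qquad \|X-L\|_F\le\|S-L\|_F.$$
*The last inequality holds for each column separately. In particular, for $q\ge2$, rank $r\lceil\log q\rceil$ and $4rq$ nonzeros suffice.*

The second result is a converse.

**Theorem 2.** *Let $k\ge1$ be an integer, $0<\theta\le1$ and $C\ge1$.*

*(a) If $q\ge r(8r)^k$ and $R\le r+(1-\theta)kr$, then*
$$Q_C(r,q,R)\ge 2^{-8}\theta^2\,\Phi_k.$$

*(b) For every $\epsilon>0$ there is an $r_0=r_0(\epsilon,\theta)$ such that, if $r\ge r_0$, $q\ge r^{1+\epsilon k}$ and $R\le r+(1-\theta)kr/C^2$, then*
$$Q_C(r,q,R)\ge 2^{-16}\theta^3C^{-2}\,\Phi_k.$$

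The bound in (a) does not involve $C$. Together, the two theorems give the exact order.

**Corollary 1.** *Fix an integer $k\ge1$ and $\epsilon>0$, and let $kr\le R\le(k+\frac12)r$. Uniformly over all $r\ge1$ and $q\ge r^{1+\epsilon}$,*
$$Q_1(r,q,R)=\Theta\big(r^{1-1/k}q^{1+1/k}\big).$$
*When $q\ge r(8r)^k$, the same holds for $Q_C$, uniformly in $C$. Moreover, for any fixed integers $R\ge r$ and any $C\geq 1$,*
$$Q_C(r,q,R)=\Theta\big(q^{1+1/\lfloor R/r\rfloor}\big)\quad\text{as }q\to\infty.$$

Theorem 1 loses a factor of order $r$ in sparsity however large $k$ is. The third result shows that this loss is essentially forced, even at larger ranks.

**Theorem 3.** *Fix $C\ge1$.*

*(a) For every $\epsilon\in(0,1)$ there is a $\kappa>0$ such that, for all large $r$ and all $q\ge r^{1+\epsilon}$,*
$$Q_C\big(r,q,\ r^{1+\kappa}\log q\big)\ge r^{1-\epsilon}q.$$

*(b) For every $A\ge1$ there is a $\kappa>0$ such that, for all large $r$ and all $q\ge r^{\log r}$,*
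$$Q_C\big(r,q,\ 2^{\kappa(\log r/\log\log r)^2}\log q\big)\ge Aq.$$

The proofs are in the appendix.

## 4 Rounding Algorithm

We first find one ordering of the features that serves every task. We then keep an initial segment of this ordering for each task, using only $k$ different lengths.

### 4.1 Ordering the Features

We start from a known fact about volumetric spanners [10, 4].

**Lemma 1.** *Every finite family $(v_i)$ in $\mathbb R^r$ has a subfamily indexed by a set $B$, with $|B|\le2r$, such that $\langle v_i,z\rangle^2\le\sum_{l\in B}\langle v_l,z\rangle^2$ for all $i$ and all $z\in\mathbb R^r$.*

Removing such subfamilies repeatedly produces the ordering.

**Lemma 2.** *The rows of a matrix of rank at most $r$ can be ordered so that every $u$ in its column space and every set $\Gamma$ of rows satisfy*
$$\sum_{i\le 2r|\Gamma|}u_i^2\ \ge\ \sum_{i\in\Gamma}u_i^2 .$$

### 4.2 Staircase Rounding

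**Algorithm 1** Staircase rounding

**Input:** $S,L,r,q,k$. **Output:** $X$.

1. Call a row *active* if it is nonzero in $S$. Order the active rows by applying Lemma 2 to the corresponding submatrix of $L$.
2. Set $\beta=\max\{1,q/(2r)\}^{1/k}$. Let $d_j$ be the number of nonzeros in column $j$ of $S$.
3. For each $j$ with $d_j\ge1$, let $a_j$ be the least $a\in\{1,\dots,k\}$ with $d_j\le\beta^a$. If there is none, set $a_j=k$.
4. In each such column, keep the entries of $L$ in the first $\lfloor2r\beta^{a_j}\rfloor$ active rows, or in all active rows if there are fewer. Set every other entry of the matrix to zero.

Theorem 1 has three direct uses.

**After smoothing.** Take $S=W$ and $L=M^*(W)$. Then
$$\|X-W\|_F\le2\|W-M^*(W)\|_F\le2\mu\lambda_2\sqrt{\min\{p,T\}}.$$
Since $F$ is Lipschitz on bounded sets, rounding changes the objective by $O(\mu)$. This is the order of the smoothing bias, so the convergence rate in [13] is preserved.

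**For an arbitrary matrix.** Let $L$ and $S$ be the best rank-$r$ and $q$-sparse approximations of any $W$. Then
$$\|W-X\|_F\le2\|W-L\|_F+\|W-S\|_F.$$
In particular, $X$ approximates $W$ within a factor 3 of the best matrix that has both rank at most $r$ and at most $q$ nonzeros.

**For additive models.** Suppose $E=L-S$, where $L$ and $S$ may be arbitrarily larger than $E$. Then $E=(L-X)-(S-X)$. The first part has rank at most $(k+1)r$ and norm at most $\|E\|_F$. The second has at most $q+2\Phi_k$ nonzeros and norm at most $2\|E\|_F$. By compactness, every limit of such matrices $E$ also has a decomposition with this rank and sparsity.

### 4.3 Time Complexity Analysis

Suppose the vectors in Lemma 1 span a space of dimension $\rho\le r$. The local search of [4, Theorem 3.6], with size $2\rho$ and tolerance $1/(2\rho)$, finds $B$ in $O(r^2\log 2r)$ swaps. There are at most $q$ active rows, so each swap costs $O(qr^2)$ arithmetic operations, and at most $q/(2r)$ searches are needed. Given a rank factorization of $L$, the total is $O(q^2r^3\log 2r)$ operations.

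## 5 Related Work

The closest results concern sparsity of whole rows or columns. Foucart, Gribonval, Jacques and Rauhut [9] obtain a near-best low-rank and bisparse approximation by composing two approximate projections. Related constructions appear in [3, 8], and [18] gives bicriteria approximations for matrices with sparse factors. There are two main differences from our setting:

- Deleting whole rows or columns never raises the rank, whereas deleting single entries can. For entrywise sparsity, restriction to a submatrix gives the $q^2$ bound, which is our case $k=1$.
- Our lower bounds say that the desired matrix does not exist. They involve neither computational hardness, as in [9], nor the number of measurements, as in [14].

We are not aware of an earlier study of the trade-off in (2).

Robust MTL [6] writes the parameter matrix as a sum of a sparse and a low-rank matrix. Tanner, Thompson and Vary [16] show that the set of such sums is not closed, because the two parts can diverge while their sum converges. Our hard instances are degenerations of this kind, arranged over many scales.

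Several ingredients are borrowed. Lemma 1 and its proof are from [4]. Peeling representative subsets to withstand outliers appears in [1], and [7] confines the heavy coordinates of vectors in a subspace to a small common set. The staircase shape is familiar from sparse grids [5]. The rigidity of generic matrices is due to Valiant [17]. Spectral arguments for rigidity under bounded changes are due to Lokam [12] and to Kashin and Razborov [11]. Lemma 4 is a form of the non-rigidity results of Alman and Williams [2], and we include its proof for completeness.

## 6 Hard Instances

In place of experiments, we describe the instances behind Theorem 2 and show that they arise from the smoothed objective.

### 6.1 Construction

Let $K$ be an invertible $r\times r$ matrix such that each row of $K^{-1}$ has at most $\Delta$ nonzeros, where $\Delta$ is an integer. Let $q\ge r(8\Delta)^k$, and set
$$b=\Big\lfloor\tfrac14(q/r)^{1/k}\Big\rfloor,\qquad m=\Big\lfloor\frac{q}{2(k+1)rb^k}\Big\rfloor,\qquad w=mb^{k+1}.$$
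Then $b\ge2\Delta$, and $m\ge1$ because $2(k+1)\le4^k$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$w\ge\frac{q}{4(k+1)r}\cdot\frac{(q/r)^{1/k}}8\ge\frac{\Phi_k}{64kr^2}. \tag{3}$$

For $0\le a,c\le k$, let $J_{ac}$ be the all-ones matrix of size $mb^a\times b^{k-c}$. For $t>0$, define block matrices
$$(L_t)_{ac}=J_{ac}\otimes(tK)^{a-c},\qquad (S_t)_{ac}=\begin{cases}(L_t)_{ac}&a\le c,\\0&a>c.\end{cases} \tag{4}$$
The matrix $L_t$ arises from $\big((tK)^a(tK)^{-c}\big)_{a,c}$ by repeating rows and columns, so it has rank $r$. Since $\|K^{-i}\|_0\le r\Delta^i$,
$$\|S_t\|_0\le(k+1)\sum_{i\ge0}r\Delta^i\,mb^{k-i}\le2(k+1)rmb^k\le q.$$
As $t\to0$, the $k$ blocks with $a=c+1$ dominate the difference:
$$\|L_t-S_t\|_F^2=t^2kw\|K\|_F^2+O(t^4). \tag{5}$$
Each of these blocks presents a choice. Keeping it costs about $wr^2$ nonzeros, while making it sparse costs about $r$ in rank.

### 6.2 Discussions

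Theorem 2(a) remains true if we only need to round pairs $(W,M^*(W))$ in which $W$ exactly minimizes $F_\mu$ for a square loss.

To see this, take $S=S_t$ and $L=L_t$, and choose $\mu\lambda_2=\tau:=\|S-L\|_F$. The singular values of $S$ satisfy $\sum_{i>r}\sigma_i(S)^2\le\tau^2$. Hence $M=M^*(S)$ has rank at most $r$, and $\|S-M\|_F\le\sqrt{r+1}\,\tau$. By the first-order condition, $S$ minimizes $F_\mu$ for
$$\mathcal L(W)=\tfrac12\|W-Z\|_F^2,\qquad Z=S+\lambda_1\,\mathrm{sign}(S)+(S-M)/\mu.$$
A rounding of $(S,M)$ with factor $C$ is a rounding of $(S,L)$ with factor $(C+1)\sqrt{r+1}+1$. The proof of Theorem 2(a) uses only the pairs (4) and allows any factor, so it applies.

These are worst-case instances, with entries of very different magnitudes. Fitted models may admit much cheaper roundings.

## 7 Conclusion and Future Work

A nearby pair with sparsity $q$ and rank $r$ can be merged into one matrix of rank $kr$ with $O(r^{1-1/k}q^{1+1/k})$ nonzeros, and this is optimal for each fixed $k$. Two questions remain open. For large $C$ and $q<r(8r)^k$, our upper and lower bounds differ by a factor of about $C^2$ in the rank budget. We also do not know the least rank that permits $O(q)$ nonzeros, beyond the lower bound in Theorem 3(b).

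## References

[1] P. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39, 2008.

[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[3] M. Bachmayr and W. Dahmen. Adaptive near-optimal rank tensor approximation for high-dimensional operator equations. *Foundations of Computational Mathematics*, 15, 2015.

[4] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[5] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

[6] J. Chen, J. Liu, and J. Ye. Learning incoherent sparse and low-rank patterns from multiple tasks. In *SIGKDD*, 2010.

[7] K. Clarkson, R. Wang, and D. Woodruff. Dimensionality reduction for Tukey regression. In *ICML*, 2019.

[8] H. Eisenmann, F. Krahmer, M. Pfeffer, and A. Uschmajew. Riemannian thresholding methods for row-sparse and low-rank matrix recovery. arXiv:2103.02356, 2021.

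[9] S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut. Jointly low-rank and bisparse recovery: Questions and partial answers. arXiv:1902.04731, 2019.

[10] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 17, 2016.

[11] B. Kashin and A. Razborov. Improved lower bounds on the rigidity of Hadamard matrices. *Mathematical Notes*, 63, 1998.

[12] S. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. *JCSS*, 63, 2001.

[13] S. Mei, B. Cao, and J. Sun. Encoding low-rank and sparse structures simultaneously in multi-task learning. Manuscript.

[14] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753, 2012.

[15] E. Richard, P. Savalle, and N. Vayatis. Estimation of simultaneously sparse and low rank matrices. In *ICML*, 2012.

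[16] J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM Journal on Mathematics of Data Science*, 1, 2019.

[17] L. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[18] D. Woodruff and T. Yasuda. Improved algorithms for low rank approximation from sparsity. arXiv:2111.00668, 2021.

## 8 Appendix

### 8.1 Proof of Theorem 1

*Proof of Lemma 1.* Work in the span of the family, which has dimension $\rho\le r$. The claim is trivial if $\rho=0$ or if there are at most $2\rho$ vectors. Otherwise choose $B$ of size $2\rho$ to maximize the determinant of $A=\sum_{l\in B}v_lv_l^\top$, and put $\tau_{il}=v_i^\top A^{-1}v_l$.

Exchanging $l\in B$ for $i\notin B$ multiplies the determinant by $(1+\tau_{ii})(1-\tau_{ll})+\tau_{il}^2$, which is therefore at most 1. Sum over $l\in B$, using $\sum_l\tau_{ll}=\rho$ and $\sum_l\tau_{il}^2=\tau_{ii}$. This gives $(1+\tau_{ii})\rho+\tau_{ii}\le2\rho$, so $\tau_{ii}\le1$. By Cauchy–Schwarz, $\langle v_i,z\rangle^2\le\tau_{ii}\,z^\top Az\le z^\top Az$. For $i\in B$ the claim is immediate. □

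*Proof of Lemma 2.* Write the vectors of the column space as $u_i=\langle v_i,z\rangle$, with fixed $v_i\in\mathbb R^r$. Apply Lemma 1, pad the resulting set to size $2r$, call it $B_1$, and remove it. Repeat on the remaining rows to obtain $B_2,B_3,\dots$, where the last set may be smaller. List the rows in this order.

Let $d=|\Gamma|$. We may assume that there are more than $2rd$ rows. Put $I=B_1\cup\dots\cup B_d$ and $e=|\Gamma\setminus I|$. The set $\Gamma$ meets at most $d-e$ of these $d$ layers. We can therefore assign to each $i\in\Gamma\setminus I$ its own layer $B_a$, with $a\le d$, that is disjoint from $\Gamma$.

Row $i$ was still present when $B_a$ was chosen, so $u_i^2\le\sum_{l\in B_a}u_l^2$. Summing gives $\sum_{\Gamma\setminus I}u_i^2\le\sum_{I\setminus\Gamma}u_i^2$. Now add $\sum_{I\cap\Gamma}u_i^2$ to both sides. □

*Proof of Theorem 1.* The columns with a given value of $a_j$ form a submatrix of $L$ padded with zeros. Hence $\mathrm{rank}(X)\le kr$.

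There are at most $q$ active rows and at most $q$ columns with $d_j\geq1$. If $q\le2r$, then $\|X\|_0\le q^2\le2\Phi_k$. Otherwise, $\beta^{a_j-1}\le d_j$ whenever $d_j\ge1$, so
$$\|X\|_0\le2r\beta\sum_jd_j\le2r\beta q\le2\Phi_k.$$

Let $u,s,x$ be the $j$-th columns of $L,S,X$, and let $\Gamma$ be the support of $s$. If $d_j=0$, then $x=s=0$. If $a_j=k$, all active rows are kept, because $2r\beta^k\ge q$. If $a_j<k$, at least the first $2rd_j$ active rows are kept, or all of them, and Lemma 2 applies. In every case $\|x\|^2\ge\sum_{i\in\Gamma}u_i^2$. Thus
$$\|u-x\|^2=\|u\|^2-\|x\|^2\le\sum_{i\notin\Gamma}u_i^2\le\|u-s\|^2.$$
Finally, $k=\lceil\log q\rceil$ gives $\Phi_k\le2rq$. □

### 8.2 Proof of Theorem 2

We first show that a rounding of (4) lowers the rank of $I_k\otimes K$ with few changes on or below the block diagonal.

**Lemma 3.** *In the setting of Section 6.1, suppose that for every $t>0$ some $X_t$ satisfies (2) for the pair $(S_t,L_t)$. Put $\gamma=64Q/\Phi_k$. Then there is a random matrix $Y=(Y_{ac})_{1\le a,c\le k}$, with $r\times r$ blocks, such that*

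- *(i) $\mathrm{rank}(I_k\otimes K-Y)\le R-r$ for every outcome;*
- *(ii) $\mathbb E\|I_k\otimes K-Y\|_F^2\le C^2k\|K\|_F^2$;*
- *(iii) $\mathbb E\big[\sum_a\|Y_{aa}\|_0+2\Delta\sum_{a>c}\|Y_{ac}\|_0\big]\le\gamma kr^2$.*

*Proof.* Put $D_t=(L_t-X_t)/t$. By (5), we can pass to a sequence $t\to0$ along which $X_t$ has a fixed support $\Gamma$ and $D_t$ converges to some $D$. Then
$$|\Gamma|\le Q,\qquad\|D\|_F^2\le C^2kw\|K\|_F^2.$$

Block row $a$ of $L_t$ consists of $mb^a$ identical groups of $r$ rows. Block column $c$ consists of $b^{k-c}$ identical groups of $r$ columns. Choose one group from each block row and each block column, uniformly and independently. A bar denotes the resulting submatrix, which is square of order $(k+1)r$. In particular, $(\bar L_t)_{ac}=(tK)^{a-c}$.

For $1\le a,c\le k$, a given entry of block $(a,c-1)$ is selected with probability $b^{c-a}/w$. With $\delta_{ac}$ the Kronecker delta, define
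$$Y_{ac}=\delta_{ac}K-b^{(a-c)/2}\,\bar D_{a,c-1}.$$
Then $\mathbb E\|I_k\otimes K-Y\|_F^2\le\|D\|_F^2/w$, which proves (ii).

For $a\ge c$ we have $(\bar L_t)_{a,c-1}/t\to\delta_{ac}K$, and so
$$Y_{ac}=b^{(a-c)/2}\lim_{t\to0}\,(\bar X_t)_{a,c-1}/t.$$
This block is supported on selected entries of $\Gamma$. By (3),
$$\mathbb E\sum_{a\ge c}b^{a-c}\|Y_{ac}\|_0\le Q/w\le\gamma kr^2.$$
Since $b\ge2\Delta$, this proves (iii).

For (i), apply the following invertible row operations to $\bar X_t=\bar L_t-t\bar D_t$. For each $a\ge1$, subtract $(tK)^a$ times block row 0 from block row $a$, which cancels the contribution of $\bar L_t$, and multiply the result by $-1/t$. Then multiply block row 0 by $t^k$.

As $t\to0$, block row 0 tends to $(0,\dots,0,K^{-k})$, and block row $a\ge1$ tends to $(\bar D_{a0},\dots,\bar D_{ak})$. A limit of matrices of rank at most $R$ has rank at most $R$. Hence
$$r+\mathrm{rank}\big((\bar D_{a,c-1})_{1\le a,c\le k}\big)\le R.$$
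The matrix in this inequality is diagonally similar to $I_k\otimes K-Y$. □

*Proof of Theorem 2(a).* The sums of an $r\times r$ matrix of rank $\rho$ and a matrix with $s$ nonzeros form a semialgebraic set of dimension at most $r^2-(r-\rho)^2+s$. This set has measure zero when $s<(r-\rho)^2$. So there is an invertible $K$ with
$$\mathrm{rank}(K-Z)\ge r-\sqrt{\|Z\|_0}\quad\text{for all }Z.$$

Apply Lemma 3 with this $K$, with $\Delta=r$ and with $Q=Q_C(r,q,R)$. Fix an outcome for which the quantity inside the expectation in (iii) is at most $\gamma kr^2$. Deleting the blocks $Y_{ac}$ with $a>c$ changes at most $\gamma kr/2$ entries, and so changes the rank by at most that much. It also makes $I_k\otimes K-Y$ block triangular. Therefore
$$R-r\ge\sum_{a=1}^k\Big(r-\sqrt{\|Y_{aa}\|_0}\Big)-\frac{\gamma kr}2\ge kr\Big(1-\sqrt\gamma-\frac\gamma2\Big),$$
where the last step is Cauchy–Schwarz. If $\gamma\le\theta^2/4$, the right side exceeds $(1-\theta)kr$, contrary to the hypothesis. Thus $Q=\gamma\Phi_k/64\ge2^{-8}\theta^2\Phi_k$. □

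Part (b) requires a $K$ whose inverse is sparse. For $n=2^\ell$, let $H=\big((-1)^{\langle x,y\rangle}\big)_{x,y\in\{0,1\}^\ell}$ be the Walsh–Hadamard matrix. Let $h$ denote binary entropy.

**Lemma 4** (after [2]). *There are decompositions $H=L_0-S_0$ of each of the following kinds.*

- *(i) For $0<\delta\le1/8$: $\mathrm{rank}(L_0)\le5n^{1-2\delta^2}$, and $S_0$ is symmetric with at most $n^{h(4\delta)}$ nonzeros per row.*
- *(ii) For $\alpha\geq1$: $\mathrm{rank}(L_0)\le(\ell+1)^{2\alpha\sqrt\ell}$ and $\|S_0\|_0\le2e^{-2\alpha^2}n^2$.*

*Proof.* Let $f$ be a polynomial of degree at most $d$. Expanding $f(\langle x,y\rangle)$ multilinearly in the products $x_iy_i$ shows that this matrix has rank at most $\sum_{i\le d}\binom\ell i$.

(i) Let $f$ interpolate $(-1)^i$ at the integers $0\le i\le(\frac12-\delta)\ell$. By Hoeffding's inequality, the rank is at most $ne^{-2\delta^2\ell}\le n^{1-2\delta^2}$. By the same inequality, at most $2n^{1-2\delta^2}$ strings have weight outside $[(\frac12-\delta)\ell,(\frac12+\delta)\ell]$. Overwrite their rows and columns by those of $H$, and call the result $L_0$. It is symmetric and satisfies the stated rank bound.

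Any remaining disagreement with $H$ has $\langle x,y\rangle>(\frac12-\delta)\ell$. The Hamming distance $|x|+|y|-2\langle x,y\rangle$ is then below $4\delta\ell$. A Hamming ball of this radius has at most $n^{h(4\delta)}$ points.

(ii) Let $f$ interpolate $(-1)^i$ at the integers with $|i-\ell/4|\le\alpha\sqrt\ell$, and put $L_0=(f(\langle x,y\rangle))_{x,y}$. The degree is at most $2\alpha\sqrt\ell$, which gives the rank bound. For uniform $x,y$, the inner product is binomial with mean $\ell/4$, so Hoeffding's inequality gives the bound on $\|S_0\|_0$. □

The next lemma gives a sparse matrix whose inverse is nearly orthogonal and nearly flat.

**Lemma 5.** *Fix $\epsilon>0$ and $\eta\in(0,1)$. For all large $r$ there are $r\times r$ matrices $K,U$ such that $K$ is invertible, each row of $K^{-1}$ has at most $r^\epsilon/8$ nonzeros, and*
$$\|U\|_2\le1,\qquad\|U\|_\infty^2\le\frac4{\eta r},\qquad\langle K,U\rangle\ge(1-\eta)\sqrt r\,\|K\|_F.$$

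*Proof.* Choose a power of two $n$ with $\eta r/2<2n\le\eta r$, and fix $\delta\in(0,1/8]$ with $h(4\delta)<\epsilon$. Take $S_0$ from Lemma 4(i), and put $V=H/\sqrt n$ and $P=-S_0/\sqrt n$. Both are symmetric, $V^2=I$, and
$$\mathrm{rank}(V-P)\le g^4n,\qquad\text{where } g=(5n^{-2\delta^2})^{1/4}\to0\ \text{ as } r\to\infty.$$
For symmetric $A$, let
$$G(A)=\begin{pmatrix}A&gI\\gI&-A\end{pmatrix}.$$
Then $G(A)^2=I_2\otimes(A^2+g^2I)$, so $G(A)$ is invertible and $\|G(A)^{-1}\|_2\le1/g$. The matrix
$$G(P)^{-1}-G(V)^{-1}=G(P)^{-1}\big(G(V)-G(P)\big)G(V)^{-1}$$
has spectral norm at most $2/g$ and rank at most $2g^4n$. Its Frobenius norm is thus at most $2g\sqrt{2n}$. For $g\le1$, the matrix $G(V)^{-1}=G(V)/(1+g^2)$ is within $2g$ of $U_0=V\oplus(-V)$ in spectral norm. Hence $K_0=G(P)^{-1}$ satisfies $\|K_0-U_0\|_F\le4g\sqrt{2n}$.

Let $K$ be the direct sum of $\lfloor r/(2n)\rfloor$ copies of $K_0$, with $gI$ on the remaining coordinates. Let $U$ be the corresponding sum of copies of $U_0$, with zero on the remaining coordinates. Each row of $K^{-1}$ has at most $n^{h(4\delta)}+1\le r^\epsilon/8$ nonzeros for large $r$. Also $\|U\|_2=1$ and $\|U\|_\infty^2=1/n\le4/(\eta r)$.

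Finally, $\|U\|_F^2\ge(1-\eta)r$ and $\|K-U\|_F\le4g\sqrt r$. So $\langle K,U\rangle/(\sqrt r\|K\|_F)\ge\sqrt{1-\eta}-o(1)$, which exceeds $1-\eta$ for large $r$. □

*Proof of Theorem 2(b).* Take $K,U$ from Lemma 5 with $\eta=\theta/4$, and let $\Delta=\lfloor r^\epsilon/8\rfloor$. Then $q\ge r(8\Delta)^k$, so Lemma 3 applies with $Q=Q_C(r,q,R)$. By (1) and (i),
$$\begin{aligned}k\langle K,U\rangle&=\langle I_k\otimes K-Y,\ I_k\otimes U\rangle+\sum_a\langle Y_{aa},U\rangle\\&\le\sqrt{R-r}\,\|I_k\otimes K-Y\|_F+\frac4{\sqrt{\theta r}}\Big(\sum_a\|Y_{aa}\|_0\Big)^{1/2}\|Y\|_F.\end{aligned}$$
By (ii) and the triangle inequality, $(\mathbb E\|Y\|_F^2)^{1/2}\le2C\sqrt k\|K\|_F$. Take expectations, apply Cauchy–Schwarz with (ii) and (iii), and divide by $k\sqrt r\|K\|_F$. We obtain
$$1-\frac\theta4\le C\sqrt{\frac{R-r}{kr}}+8C\sqrt{\frac\gamma\theta}\le1-\frac\theta2+8C\sqrt{\frac\gamma\theta}.$$
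Hence $\gamma\ge2^{-10}\theta^3C^{-2}$, and $Q=\gamma\Phi_k/64\ge2^{-16}\theta^3C^{-2}\Phi_k$. □

*Proof of Corollary 1.* All the upper bounds follow from Theorem 1. For the first two lower bounds take $\theta=1/(2k)$. Theorem 2(a) gives the claim for $q\ge r(8r)^k$ and every $C$. For $C=1$, Theorem 2(b) with $\epsilon/k$ in place of $\epsilon$ covers all large $r$. Only finitely many pairs $(r,q)$ remain, and $Q_1\ge1$ for these, as $S=L=(1)$ shows. For the last claim, use Theorem 2(a) with $k=\lfloor R/r\rfloor$ and $\theta=1/(kr)$. □

### 8.3 Proof of Theorem 3

Both parts follow from one lemma.

**Lemma 6.** *Let $n\ge4$ and $H=L_0-S_0$, where $\mathrm{rank}(L_0)\le r$, $\|S_0\|_0\le s$ and $n\le s\le n^2$. If $q\ge3s$ and $R+r\le\dfrac{n\log q}{80C^2\log n}$, then*
$$Q_C(r,q,R)\ge\Big(\frac{n^2}{384C^2s}-1\Big)q.$$

*Proof.* Let $j\ge0$ be the largest integer with $3(j+1)n^js\le q$, and let $m=\lfloor q/(3(j+1)n^js)\rfloor$. By maximality, $q<3(j+2)n^{j+1}s\le n^{5(j+1)}$. Therefore
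$$R+r\le\frac{(j+1)n}{16C^2}. \tag{6}$$

For $0\le a,c\le j$, let $J_{ac}$ now be the all-ones matrix of size $mn^a\times n^{j-c}$. For $t>0$, define
$$L_{ac}=t^{a-c}J_{ac}\otimes L_0,\qquad S_{ac}=\begin{cases}L_{ac}&a<c,\\J_{aa}\otimes S_0&a=c,\\0&a>c.\end{cases}$$
The matrix $L$ is the Kronecker product of a rank-one matrix with $L_0$, so $\mathrm{rank}(L)\le r$. Also
$$\|S\|_0\le(j+1)mn^j\Big(s+\sum_{i\ge1}n^{2-i}\Big)\le3(j+1)mn^js\le q.$$

The block-diagonal part of $L-S$ is $E=\bigoplus_aJ_{aa}\otimes H$. It satisfies
$$N:=\|E\|_F^2=(j+1)mn^{j+2}\ge\frac{qn^2}{6s},\qquad\|E\|_2^2=\frac N{(j+1)n},\qquad\|E\|_\infty=1.$$
The other blocks of $L-S$ vanish as $t\to0$, so we can fix $t$ with $\|L-S\|_F\le2\sqrt N$.

If $X$ satisfies (2), then $\|L-X\|_F\le2C\sqrt N$ and $\|X-S\|_F\le4C\sqrt N$. By (1),
$$N=\langle L-X,E\rangle+\langle X-S,E\rangle\le2CN\sqrt{\frac{R+r}{(j+1)n}}+4C\sqrt{N(Q+q)}.$$
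By (6), the first term on the right is at most $N/2$. Hence $Q+q\ge N/(64C^2)\ge qn^2/(384C^2s)$. □

*Proof of Theorem 3.* (a) Fix $\delta\in(0,1/8]$ with $1+h(4\delta)<(1+\epsilon)(1-2\delta^2)$, and put $\kappa=\delta^2$. Let $n$ be the largest power of two with $5n^{1-2\delta^2}\le r$. Use Lemma 4(i), with $s=n^{1+h(4\delta)}$.

As $r\to\infty$, we have $n=\Omega(r^{1+2\kappa})$ and $s=o(r^{1+\epsilon})$. So for large $r$, Lemma 6 applies to every $q\ge r^{1+\epsilon}$ with $R=r^{1+\kappa}\log q$. Since $n^2/s=\Omega(r^{1-\epsilon+4\kappa})$, the claim follows.

(b) Fix $\alpha\ge1$ with $e^{2\alpha^2}\ge768C^2(A+1)$. Let $\ell$ be the largest integer with $(\ell+1)^{2\alpha\sqrt\ell}\le r$, so that $\ell=\Theta\big((\log r/\log\log r)^2\big)$. Use Lemma 4(ii), with $n=2^\ell$ and $s=2e^{-2\alpha^2}n^2$.

For large $r$, we have $r\le\sqrt n$, $n\le s$ and $3s\le n^2\le r^{\log r}$. Lemma 6 therefore applies to every $q\ge r^{\log r}$ with $R=2^{\ell/2}\log q$, and it gives $Q_C(r,q,R)\ge Aq$. Since $Q_C$ is nonincreasing in $R$, the claim follows for a small enough $\kappa$. □
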